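# How Much Randomness Does the Stochastic Average Gradient Method Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a logarithmic factor, how many random bits the stochastic average gradient (SAG) method needs to minimize a sum of $n$ smooth convex functions. With independent sampling, SAG uses $n\log_2 n$ bits per pass through the data and converges with step size $1/16L$. With cyclic selection it uses none, but its known guarantees require a step size about $n$ times smaller. We show that $O(\sqrt n\log n)$ bits per pass suffice. If a pairwise uniform batch of order $\sqrt n$ indices is visited four times in a row, the unmodified iteration keeps the step size $1/16L$ and, up to constants, its convex and strongly-convex rates. Conversely, every sampling scheme that is independent of the problem and keeps the linear rate must use $\Omega(\sqrt n)$ bits per pass. Between the extremes the trade-off is quadratic: up to logarithmic factors, $B$ bits per pass allow $B^2$ times the cyclic step size, and for a broad class of schemes they allow no more.

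## 1 Introduction

Least-squares regression, logistic regression and many other data-fitting tasks lead to the problem
$$\min_{x\in\mathbb R^p}\quad g(x):=\frac1n\sum_{i=1}^n f_i(x),$$
where each $f_i$ is convex with an $L$-Lipschitz gradient. When $n$ is large, we would like to evaluate only one gradient $f_i'$ per iteration. The *stochastic average gradient* (SAG) method [13, 16] does so by storing the last gradient seen for each index. At iteration $t\ge1$ it selects an index $i_t$ and sets
$$y_i^t=\begin{cases}f_i'(x^{t-1})&\text{if } i=i_t,\\ y_i^{t-1}&\text{otherwise,}\end{cases}\qquad\qquad x^t=x^{t-1}-\frac\alpha n\sum_{i=1}^n y_i^t. \tag{1}$$
Schmidt, Le Roux and Bach [16] analyze independent uniform indices with $\alpha=1/16L$. After $k$ iterations they obtain an $O(n/k)$ rate for convex $g$, and the linear rate
$$\Big(1-\min\Big\{\frac{\mu}{16L},\frac1{8n}\Big\}\Big)^k \tag{2}$$
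when $g$ is $\mu$-strongly convex.

With cyclic indices, (1) is the *incremental aggregated gradient* (IAG) method [2]. The authors of [16] report that IAG needs a step size near $1/nL$ and is far slower in their experiments. The two methods differ only in that one consumes $n\log_2n$ random bits per pass and the other consumes none. This suggests a question: *how many of these bits are responsible for the speed-up?*

Our main contribution is to show that the answer is about $\sqrt n$. We give a sampling scheme with $O(\sqrt n\log n)$ bits per pass under which (1) keeps its step size and, up to constants, both rates. We also show that no scheme with $o(\sqrt n)$ bits per pass achieves (2), even with worse constants in the exponent. Thus SAG needs a vanishing amount of randomness per iteration, but in the worst case it needs a continuing supply. No generator with a finite seed can stand in for independent sampling on all problems and all horizons.

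The square root has a heuristic explanation. A new gradient changes the velocity of the iterate, and affects its position only gradually. Hence $b$ consecutive selections have a relative effect of order $\alpha Lb^2/n$ on the position, which becomes significant at $b\approx\sqrt n$. A problem that can anticipate $\sqrt n$ selections can use them to amplify the error by a constant factor. The sampler must therefore become unpredictable once in every $\sqrt n$ iterations.

Section 2 reviews related work. Section 3 gives the assumptions and results, and Section 4 describes how to generate the indices. Section 5 discusses limitations and open questions. The proofs are in Appendices A and B.

## 2 Related Work

We are not aware of earlier bounds on the entropy needed by SAG. The closest lines of work are the following.

**Independent sampling**: Morin and Giselsson [14] prove convergence of SAG for all $\alpha<1/2L$. The SAGA method [5] has rates comparable to (2) and a shorter analysis. Like [16], these works draw a fresh index on every iteration.

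**Deterministic and Markov orders**: Arguments based on delays or hitting times apply to much less random orders. See Vanli et al. [18], Even [7], and the recent unified analysis of Zhu et al. [20]. Their step sizes are of order $1/nL$ at most, so they do not recover the speed-up in (2). Defazio et al. [6] report that SAG and Finito fail at their usual step sizes under the non-random orders they tried.

**Lower bounds**: Woodworth and Srebro [19] separate the oracle complexities of deterministic and randomized finite-sum methods. This shows that some randomness is needed, without saying how much. Our hard problems use chains of coupled coordinates, as in [15], and one block of coordinates per function, as in Lan and Zhou [12]. Our chain serves to amplify the error, whereas the classical chain delays information.

**Saving randomness**: Replacing independence by pairwise independence is a standard device [4], and the small sample spaces in Section 4 are due to Koller and Megiddo [10]. The difficulty here is that the point where a gradient is evaluated depends on earlier indices of the same batch. Two of these may determine all the others. Jin et al. [8] reuse samples across the outer iterations of variance-reduced methods, but add fresh noise to the iterates to do so.

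**Repeated batches**: Repeating mini-batches has been used to hide the cost of data loading [3, 1]. We repeat them for stability. Repetition gives (1) a gradient-correction term like the one in Nesterov's method [15, 17]. Our Lyapunov function belongs to the family introduced in [16]. We bound it with the coupling of two sequences used for accelerated stochastic methods [11].

## 3 Convergence Analysis

We assume that each $f_i$ is convex and differentiable, that each $f_i'$ is $L$-Lipschitz, and that $g$ has a minimizer $x^*$. We initialize with $y_i^0=0$ and write $\sigma^2=\frac1n\sum_i\|f_i'(x^*)\|^2$. A *problem* consists of such functions, in any finite dimension, together with a starting point $x^0\neq x^*$. We measure the step size relative to that of IAG by writing
$$\alpha=\frac{K}{nL}.$$
The step size of [16] corresponds to $K=n/16$.

A *sampler* is any distribution on index sequences. It may depend on $n$, $\alpha$, $L$, $\mu$ and the horizon $k$, but not otherwise on the problem. We let $H_k$ be the Shannon entropy of $(i_1,\dots,i_k)$ in bits, and call $B=nH_k/k$ the number of *bits per pass*.

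A random batch $(j_1,\dots,j_b)$ is *pairwise uniform* if each entry is uniform and every two entries are uniform over the ordered pairs of distinct indices. The *replay sampler* works in rounds of $4b$ iterations. In each round it draws an independent pairwise uniform batch and sweeps through it four times in the same order. Each iteration is still a single step of (1).

**Theorem 1.** *Let $1\le K\le n/16$ and $1\le b\le n/(100\sqrt K)$, and let $k$ be a positive multiple of $4b$. Let $\bar x^k$ be the average of $x^0,x^{4b},\dots,x^{k-4b}$. With the replay sampler, the SAG iterations satisfy*
$$\mathbb E[g(\bar x^k)]-g(x^*)\le\frac{13n}{k}\,C_0,\qquad C_0=\frac52\big[g(x^0)-g(x^*)\big]+\frac{L}{4K}\|x^0-x^*\|^2+\frac{\sigma^2}{L}.$$
*If $g$ is $\mu$-strongly convex, they also satisfy*
$$\mathbb E[g(x^k)]-g(x^*)\le\exp\Big(-\frac k{24}\min\Big\{\alpha\mu,\frac1n\Big\}\Big)\,C_0.$$

Section 4 shows that a batch needs at most $4\log_2n$ bits. With the largest permitted $b$, the sampler therefore uses at most $200\sqrt K\log_2n$ bits per pass. For $\alpha=1/16L$ and $n\ge625$, this gives $b=\lfloor\sqrt n/25\rfloor$ and at most $50\sqrt n\log_2n$ bits per pass. Neither $\alpha$ nor $b$ depends on $\mu$, so the method still adapts to strong convexity.

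For the lower bounds, define the *lifetime* $T_t$ of iteration $t\le k$ as the number of iterations, up to $k$, during which the gradient computed at $t$ stays in memory. A sequence $(i_1,\dots,i_k)$ is *$\delta$-spread* if at least $\delta k$ of its iterations have $T_t\ge\delta n$.

This is a mild condition when $k\ge n$. Any order that goes through a permutation on each pass is $\frac14$-spread. The replay sampler is $\frac1{100}$-spread with probability at least $0.9$, by Markov's inequality applied to the iterations of the fourth sweeps.

**Theorem 2.** *For every $\delta\in(0,1]$ there are constants $c,C>0$ with the following property. Let $k\ge n\ge2$ and $C\ln^2n\le K\le2n$, and let $\mathcal I$ be any nonempty set of $\delta$-spread sequences of length $k$. Then there is a problem with $\mu=L/10$ on which, for every sequence in $\mathcal I$,*
$$\|x^k-x^*\|^2\ge\frac1{|\mathcal I|}\exp\Big(c\sqrt K\,\frac kn\Big)\|x^0-x^*\|^2.$$

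To apply this to a sampler, call a sequence *typical* if its probability is at least $2^{-10H_k}$. There are at most $e^{7H_k}$ typical sequences. Markov's inequality, applied to the negative log-probability, shows that their total probability is at least $0.9$. On the problem given by Theorem 2, every typical $\delta$-spread sequence multiplies the squared error by at least
$$\exp\Big(\big(c\sqrt K-7B\big)\frac kn\Big). \tag{3}$$

The error thus grows exponentially once $K$ exceeds a constant times $(B+\ln n)^2$. Theorem 1 gives convergence with $K$ of order $(B/\ln n)^2$, throughout the range $1\le K\le n/16$. Up to logarithms, *the gain in step size over IAG is the square of the number of bits per pass*.

A sampler could avoid Theorem 2 by not being spread, for example by repeating each index many times. The next result shows that this cannot preserve the rate. It makes no assumption on the structure of the sampler.

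**Theorem 3.** *For every $\varepsilon\in(0,1]$ there are constants $c>0$ and $n_0$ with the following property. Let $k\ge n\ge n_0$ and $0<\alpha\le2/L$, and consider any sampler with at most $c\sqrt n$ bits per pass. Then there is a problem with $\mu=L/2n$ and $\sigma=0$ on which, with probability at least $0.9$,*
$$\|x^k-x^*\|^2\ge\tfrac12e^{-\varepsilon k/n}\|x^0-x^*\|^2.$$

On this problem, $\mathbb E[g(x^k)]-g(x^*)\ge\frac{L}{9n}e^{-\varepsilon k/n}\|x^0-x^*\|^2$. At the same condition number, (2) promises a fixed contraction per pass. Since $\varepsilon$ is arbitrary, a guarantee of the form (2) with any absolute constants requires $\Omega(\sqrt n)$ bits per pass, for every $k$ beyond a constant multiple of $n\ln n$. The range $\alpha\le2/L$ includes the step sizes $1/16L$, $1/L$ and $2/(L+n\mu)$ considered in [16].

| Order | Bits per pass | Step size | Iterations per constant-factor decrease |
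|---|---|---|---|
| Cyclic [18] | $0$ | $\Theta(1/nL)$ | $O(nL/\mu)$ |
| Independent [16] | $n\log_2n$ | $1/16L$ | $O(n+L/\mu)$ |
| Replay (Theorem 1) | $O(\sqrt K\log n)$ | $K/nL$ | $O(n+nL/K\mu)$ |
| Replay with $K=n/16$ | $O(\sqrt n\log n)$ | $1/16L$ | $O(n+L/\mu)$ |
| Any sampler (Theorem 3) | $o(\sqrt n)$ | at most $2/L$ | not $O(n+L/\mu)$ |

Table 1: Randomness and worst-case speed of iteration (1) on strongly-convex problems.

## 4 Implementation Details

Algorithm 1 gives the method of Theorem 1. The variable $d$ holds the average of the stored gradients. Storage and cost per iteration are the same as for SAG with independent sampling.

**Algorithm 1** (SAG with the replay sampler)

```
d = 0, and y_i = 0 for i = 1, ..., n
for each round do
    draw a pairwise uniform batch (j_1, ..., j_b)
    repeat four times
        for i = j_1, ..., j_b do
            G = f_i'(x)
            d = d + (G - y_i)/n
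            y_i = G
            x = x - alpha * d
```

### 4.1 Batches when $n$ is prime

Draw $j_1$ uniformly modulo $n$, draw an independent uniform nonzero stride $s$, and set $j_a=j_1+(a-1)s \bmod n$. For $a\ne a'$, the map $(j_1,s)\mapsto(j_a,j_{a'})$ is a bijection onto the pairs of distinct residues. The batch is therefore pairwise uniform, and its entropy is below $2\log_2n$.

### 4.2 Batches for general $n$

A uniformly random tuple of $b$ distinct indices is pairwise uniform. For $b\ge2$, its pair marginals form a vector with $\binom b2n(n-1)<n^4$ entries. This vector is a convex combination of the corresponding vectors of individual tuples. By Carathéodory's theorem, some distribution on at most $n^4$ tuples has the same pair marginals [10]. Its entropy is at most $4\log_2n$. The case $b=1$ is immediate.

In either construction, the expected number of fair coin flips needed for a batch exceeds its entropy by at most two [9].

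## 5 Discussion

**The logarithmic gap**: We have not determined whether the factor $\log n$ between the upper and lower bounds is needed. We have also not optimized the constants, including the number of sweeps. The repetitions enter the proof through the negative term in (12), which offsets the second-order terms in (10) and (11).

**Pseudo-random generators**: A generator with an $s$-bit seed produces at most $2^s$ sequences. If they are spread, Theorem 2 with $\alpha=1/16L$ gives one problem on which every seed multiplies the squared error by $2^{-s}e^{\Omega(k/\sqrt n)}$. This problem depends on the generator and on $k$, so it does not predict trouble on ordinary data.

**Dimension**: The problem in Theorem 2 has dimension at most $(k+1)|\mathcal I|$, which can be exponential in the entropy. This is used only to make many sequences fail at once. If $\mathcal I$ consists of one typical spread sequence, then (3) holds for the *expected* squared error in dimension at most $k+1$.

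**Other methods**: The lower bounds concern iteration (1) with a constant step size and a sampler that does not look at the gradients. They do not apply to other algorithms. In particular, SAGA gives a new gradient $n$ times more weight, so its behaviour may be different.

## Appendix A: Proof of Theorem 1

Auxiliary notation is local to each appendix.

### A.1 Problem set-up and notation

Translate so that $x^*=0$. Subtract from each $f_i$ its tangent plane at $0$, and subtract $f_i'(0)$ from each $y_i^t$. Since $\sum_if_i'(0)=0$, the iterates are unchanged. We may thus assume that $f_i(0)=0$ and $f_i'(0)=0$. The initial memory now has average zero and mean square $\sigma^2$.

Let $\mathcal D_i(w,x)=f_i(w)-f_i(x)-\langle f_i'(x),w-x\rangle$. We use the standard bounds [15, Theorem 2.1.5]
$$\frac1{2L}\|f_i'(w)-f_i'(x)\|^2\le\mathcal D_i(w,x)\le\frac L2\|w-x\|^2.$$
Set
$$h=\frac\alpha n,\qquad\gamma=\frac bn\le10^{-2},\qquad\eta=Lhb^2=K\gamma^2\le10^{-4},\qquad U=\alpha^2b^2.$$
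Note that $\alpha n/L=U/\eta$.

We study one round, conditionally on its initial state $(x,y_1,\dots,y_n)$. A superscript $+$ denotes the state at the end of the round. Let
$$d=\frac1n\sum_iy_i,\qquad Y=\frac1n\sum_i\|y_i\|^2.$$
Number the iterations of the round by $t=1,\dots,4b$, and write its iterates as $x_0=x,x_1,\dots,x_{4b}$. Let $\chi_t=1$ if $t>3b$ and $\chi_t=0$ otherwise. Define
$$G_t=f_{i_t}'(x_{t-1}),\qquad\Delta_t=G_t-y_{i_t}+d.$$
Each $i_t$ is uniform, so $\mathbb E\Delta_t=\mathbb EG_t$. Also, $\mathbb Ef_{i_t}(w)=g(w)$ for any point $w$ determined by the initial state.

After $t$ iterations, the average of the memory is
$$\Big(1-\frac{\min\{t,b\}}n\Big)d+\frac1n\sum_{l=\max\{1,t-b+1\}}^t\Delta_l.$$
Summing gives
$$x_t=x-\tau_t\alpha d-h\sum_{l\le t}\min\{b,t-l+1\}\Delta_l,\qquad\tau_t=\sum_{l=1}^t\Big(1-\frac{\min\{l,b\}}n\Big). \tag{4}$$
We have $(1-\gamma)t\le\tau_t\le t$. Moreover, $\tau_{4b}=4b-Q/n$ with $Q=3b^2+b(b+1)/2\in[3.5b^2,4b^2]$.

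### A.2 Lyapunov function

Let $N=4n-Q/b+5b/4$, so that $4n(1-\gamma)\le N\le4n$. Define
$$v=x+\tfrac54b\alpha d,\qquad u=-N\alpha d,\qquad z=v+u,\qquad q=v+\gamma u.$$
Along the current direction of motion, $v$ lies a little behind $x$ and $z$ lies far ahead. We use the Lyapunov function
$$\mathcal L=A\,g(v)+\frac12\|z\|^2+\frac18\|u\|^2+\frac{15\alpha n}{8L}Y,\qquad A=4\alpha n+\frac{(1-\gamma)\alpha N}4\in[4.98\alpha n,\,5\alpha n].$$

Equation (4) and the identity $\gamma N=\tau_{4b}+5\gamma b/4$ give
$$v^+=q-\sum_t\rho_t\Delta_t,\qquad u^+=(1-\gamma)u-hN\sum_t\chi_t\Delta_t,\qquad z^+=z-\sum_t\omega_t\Delta_t, \tag{5}$$
where
$$\rho_t=h\big(\min\{b,4b-t+1\}-\tfrac54b\chi_t\big),\qquad\omega_t=\rho_t+hN\chi_t.$$
For $t\le3b$ we have $\rho_t=\omega_t=hb$. For $t>3b$ we have $|\rho_t|\le1.25hb$ and $3.96\alpha\le\omega_t\le h(4n-2.5b)$. The totals are
$$\sum_t\omega_t=4\alpha b,\qquad 2.25hb^2\le\sum_t\rho_t\le2.75hb^2.$$

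Each evaluation point is a deterministic point on the line through $v$ and $z$, plus an error:
$$x_{t-1}=v+\beta_tu+e_t,\qquad\beta_t=\frac{\tau_{t-1}+5b/4}N,\qquad e_t=-h\sum_{l<t}\min\{b,t-l\}\Delta_l.$$
The $\beta_t$ are increasing and lie in $[5\gamma/16,4\gamma/3]$. For $t>3b$ we have $\beta_t\ge1.05\gamma$. Therefore
$$\sum_t\frac{\omega_t}{\beta_t}\le9.6\alpha b+\frac{4\alpha n}{1.05}\le4\alpha n=\frac1\gamma\sum_t\omega_t,\qquad\quad\sum_t\frac{hN\chi_t}{\beta_t}\le\alpha N=\frac1\gamma\sum_thN\chi_t. \tag{6}$$

### A.3 Two lemmas

**Lemma 1.** *If $c_t\ge0$ and $\sum_tc_t/\beta_t\le\gamma^{-1}\sum_tc_t$, then*
$$\sum_t\frac{c_t}{\beta_t}\big[g(v+\beta_tu)-g(v)\big]\ge\frac{\sum_tc_t}\gamma\big[g(q)-g(v)\big].$$

*Proof.* Let $\varphi(\beta)=g(v+\beta u)$ and $J=\varphi(0)-\varphi(\gamma)+\gamma\varphi'(\gamma)\ge0$. The tangent at $\gamma$ gives $\varphi(\beta)-\varphi(0)\ge\beta\varphi'(\gamma)-J$. The left side is thus at least $(\sum_tc_t)(\varphi'(\gamma)-J/\gamma)$, which equals the right side. ∎

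The second lemma controls the dependence within a batch. For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Decompose
$$\Delta_t=g'(v)+\xi_{i_t}+\zeta_t,\qquad\xi_i=f_i'(v)-y_i-g'(v)+d,\qquad\zeta_t=G_t-f_{i_t}'(v),$$
and define
$$V=\frac1n\sum_i\|\xi_i\|^2,\qquad S^2=\|g'(v)\|^2+\frac Vb,\qquad r^2=\frac{2L}b\sum_{t>3b}\mathbb E\,\mathcal D_{i_t}(v,x_{t-1}),$$
$$\bar e=L\max_t\|e_t\|_{L^2},\qquad\zeta=r+2\bar e.$$

**Lemma 2.**

*(a) We have $\|g'(q)-g'(v)\|\le\zeta$. The average of $\|\zeta_t\|_{L^2}$ over any one sweep is also at most $\zeta$.*

*(b) Let $c_t$ be deterministic weights whose sum over the four visits to each batch position is non-negative. Let $C$ be the sum over the four sweeps of the largest $|c_t|$ in each. Then $\|\sum_tc_t\Delta_t\|_{L^2}\le Cb(S+\zeta)$.*

*(c) We have $\bar e\le4\eta(S+\zeta)$ and $\zeta\le1.001r+0.001S$.*

*Proof.* (a) Fix $t'>3b$, let $i=i_{t'}$, and take $\beta\in[0,\beta_{t'}]$. The point
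$$x'=v+\beta u+(\beta/\beta_{t'})e_{t'}$$
lies on the segment from $v$ to $x_{t'-1}$. For convex differentiable $\varphi$, the function $\lambda\mapsto\varphi(0)-\varphi(\lambda)+\lambda\varphi'(\lambda)$ is nondecreasing on $\lambda\ge0$. Hence $\mathcal D_i(v,x')\le\mathcal D_i(v,x_{t'-1})$, and
$$\|f_i'(v+\beta u)-f_i'(v)\|\le\sqrt{2L\,\mathcal D_i(v,x_{t'-1})}+L\|e_{t'}\|.$$
For the first claim, take $\beta=\gamma$, take expectations, and average over $t'$. For the second, let $t'$ be the fourth visit to the batch position of $t$ and take $\beta=\beta_t$. Moving from $v+\beta_tu$ to $x_{t-1}$ adds at most $L\|e_t\|$. Take $L^2$ norms and average. In both cases, concavity of the square root bounds the contribution of the first term by $r$.

(b) Since $\sum_i\xi_i=0$, pairwise uniformity gives $\mathbb E\xi_{j_a}=0$ and $\mathbb E\langle\xi_{j_a},\xi_{j_{a'}}\rangle=-V/(n-1)\le0$ for $a\ne a'$. The total weight of each batch position lies in $[0,C]$. Thus
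$$\mathbb E\Big\|\sum_tc_t\big(g'(v)+\xi_{i_t}\big)\Big\|^2\le C^2b^2\|g'(v)\|^2+C^2bV=C^2b^2S^2.$$
By (a), the remaining sum $\sum_tc_t\zeta_t$ has $L^2$ norm at most $Cb\zeta$.

(c) Applying (b) to $e_t$, with $C\le4hb$, gives the first bound. It follows that $\zeta\le r+8\eta(S+\zeta)$, and $\eta\le10^{-4}$ gives the second. ∎

### A.4 Lyapunov upper bound

Fix $t$, and write $i=i_t$ and $X_t=v+\beta_tu$. The definition of $\mathcal D_i$ gives the identities
$$\beta_t\langle G_t,u\rangle=f_i(X_t)-f_i(v)+\mathcal D_i(v,x_{t-1})-\mathcal D_i(X_t,x_{t-1}), \tag{7}$$
$$\langle G_t,v\rangle=f_i(v)+\mathcal D_i(0,x_{t-1})-\mathcal D_i(v,x_{t-1}). \tag{8}$$
The points $X_t$ and $v$ do not depend on the batch, so $\mathbb Ef_i(X_t)=g(X_t)$ and $\mathbb Ef_i(v)=g(v)$. We also have
$$\mathbb E\,\mathcal D_i(X_t,x_{t-1})\le\frac{\bar e^2}{2L},\qquad\mathcal D_i(0,x_{t-1})\ge\frac{\|G_t\|^2}{2L}. \tag{9}$$
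Let $\Gamma=\frac1b\sum_{t>3b}\mathbb E\|G_t\|^2$. We bound the terms of $\mathcal L$ in turn.

*The term in $z$.* Expand $\|z^+\|^2$ using (5), and apply (7)–(9) to $\langle G_t,z\rangle=\langle G_t,u\rangle+\langle G_t,v\rangle$. In $\sum_t\omega_t\langle G_t,z\rangle$, the coefficient of $\mathcal D_i(v,x_{t-1})$ is $\omega_t(1/\beta_t-1)\ge0$. For $t>3b$ it is at least $3.96\alpha\cdot0.74/\gamma$. These terms therefore contribute at least $\alpha nr^2/L=Ur^2/\eta$. By (6), Lemma 1, and Lemma 2(b) with $C\le4.005\alpha$,
$$\begin{aligned}\tfrac12\mathbb E\|z^+\|^2-\tfrac12\|z\|^2\le{}&-4\alpha b\,g(v)-4\alpha n\Big[g(q)-g(v)-\frac{\bar e^2}{2L}\Big]\\&-\frac{1.98\alpha b}L\Gamma-\frac U\eta r^2+8.03\,U(S+\zeta)^2.\end{aligned}\tag{10}$$

*The term in $u$.* Use (7), drop the non-negative $\mathcal D_i(v,x_{t-1})$, and argue in the same way with $C=hN\le4\alpha$. This gives
$$\tfrac12\mathbb E\|u^+\|^2\le\tfrac12(1-\gamma)^2\|u\|^2-(1-\gamma)\alpha N\Big[g(q)-g(v)-\frac{\bar e^2}{2L}\Big]+8U(S+\zeta)^2. \tag{11}$$

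*The term in $v$.* By smoothness,
$$\mathbb Eg(v^+)\le g(q)-\Big\langle g'(q),\sum_t\rho_t\mathbb E\Delta_t\Big\rangle+\frac L2\Big\|\sum_t\rho_t\Delta_t\Big\|_{L^2}^2.$$
Here $\mathbb E\Delta_t=g'(v)+\mathbb E\zeta_t$, and Lemma 2(a) gives $\|\sum_t\rho_t\mathbb E\zeta_t\|\le4.25hb^2\zeta$. Since $\|g'(q)-g'(v)\|\le\zeta$ and $\|g'(v)\|\le S$, the inner product is at least
$$hb^2\big(2.25\|g'(v)\|^2-7S\zeta-4.25\zeta^2\big).$$
By Lemma 2(b) with $C\le4.25hb$, the last term is at most $9.1hb^2\eta(S+\zeta)^2$. As $Ahb^2\in[4.98U,5U]$, we obtain
$$A\big[\mathbb Eg(v^+)-g(q)\big]\le U\big[-11.2\|g'(v)\|^2+35S\zeta+22\zeta^2+46\eta(S+\zeta)^2\big]. \tag{12}$$

*Combining the terms.* Add (10), one quarter of (11), and (12). By the choice of $A$, the multiples of $g(q)$ cancel. Lemma 2(c) gives $A\bar e^2/2L\le40\eta U(S+\zeta)^2$. The total coefficient of $U$ is therefore at most
$$10.1(S+\zeta)^2+35S\zeta+22\zeta^2-11.2\|g'(v)\|^2-10^4r^2.$$
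We have $56S\zeta\le\frac12S^2+1568\zeta^2$, and Lemma 2(c) gives $\zeta^2\le2.01r^2+2\cdot10^{-6}S^2$. The coefficient is thus at most
$$10.6S^2+1601\zeta^2-11.2\|g'(v)\|^2-10^4r^2\le11S^2-11.2\|g'(v)\|^2\le\frac{11V}b.$$
Next, $V\le\frac1n\sum_i\|f_i'(v)-y_i\|^2\le4Lg(v)+2Y$. Since $\alpha L\le1/16$,
$$\frac{11UV}b\le\alpha b\Big(\frac{11}4g(v)+\frac{11}{8L}Y\Big).$$
Finally, $\mathbb EY^+=(1-\gamma)Y+\gamma\Gamma$. The last term of $\mathcal L$ thus changes in expectation by $\frac{15\alpha b}{8L}(\Gamma-Y)$. Using $15/8<1.98$ and $(2-\gamma)/8\ge1/5$, we conclude that
$$\mathbb E\mathcal L^+\le\mathcal L-\mathcal R,\qquad\mathcal R=\frac54\alpha b\,g(v)+\frac\gamma5\|u\|^2+\frac{\alpha b}{2L}Y. \tag{13}$$

### A.5 Domination of $g(x)-g(x^*)$

We have $x=v+\beta_1u$ with $\beta_1\le\gamma/3$. Smoothness, Young's inequality and $\|g'(v)\|^2\le2Lg(v)$ give
$$g(x)\le2g(v)+L\beta_1^2\|u\|^2\le2g(v)+\frac\eta{9\alpha n}\|u\|^2.$$
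Hence
$$2\alpha n\,g(x)\le\mathcal L,\qquad\alpha b\,g(x)\le\tfrac85\mathcal R. \tag{14}$$

### A.6 Convergence rate

Initially $d=0$, $u=0$, $v=z=x^0$ and $Y=\sigma^2$. The initial value of $\mathcal L$ is therefore at most $2\alpha nC_0$.

In the convex case, sum (13) over the $k/4b$ rounds. By (14) and Jensen's inequality,
$$\mathbb Eg(\bar x^k)\le\frac{4b}k\cdot\frac8{5\alpha b}\cdot2\alpha nC_0\le\frac{13n}kC_0.$$

In the strongly-convex case, $\frac12\|z\|^2\le\|v\|^2+\|u\|^2\le2g(v)/\mu+\|u\|^2$. Thus
$$\mathcal L\le\Big(5\alpha n+\frac2\mu\Big)g(v)+\frac98\|u\|^2+\frac{2\alpha n}LY.$$
Comparing term by term gives $\mathcal R\ge\frac b6\min\{\alpha\mu,1/n\}\,\mathcal L$. Iterating (13) over $k/4b$ rounds and applying (14) proves the linear rate. ∎

## Appendix B: Proofs of the lower bounds

### B.1 Problem set-up and notation

The *direct sum* of several problems puts them on disjoint blocks of coordinates and adds their $i$-th functions. It preserves $L$, and its strong-convexity constant is the smallest of theirs. For a given index sequence, SAG acts separately on each block.

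We will prove the following statement.

**Proposition 1.** *Under the hypotheses of Theorem 2, each $\delta$-spread sequence admits a problem in dimension at most $k+1$ such that $\mu=L/10$, every $f_i$ is minimized at $0$, $\|x^0\|=1$, and $\|x^k\|^2\ge\exp(c\sqrt K\,k/n)$.*

Theorem 2 follows by taking the direct sum of these problems over $\mathcal I$. The initial squared error is $|\mathcal I|$, and each sequence amplifies the error in its own block.

Fix a $\delta$-spread sequence, and set
$$a=\frac{\alpha L}{5n}=\frac K{5n^2},\qquad W=\Big\lfloor\frac{\delta n}4\Big\rfloor,\qquad\Lambda=\Big\lceil\frac{62}\delta\Big\rceil,\qquad D_j=\Lambda^j\big\lceil a^{-1/2}\big\rceil\quad\big(0\le j<\lceil4/\delta\rceil\big).$$
Each $D_j$ is at most $C_1n/\sqrt K$, where $C_1$ depends only on $\delta$. We take the constant $C$ of Theorem 2 large enough that $K\ge1$ and $5\Lambda D_j\le W$ for all $j$. Ranges of iterations are always intersected with $\{1,\dots,k\}$.

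### B.2 Finding isolated groups of indices

The construction needs groups of indices that are absent for a while, appear in a short window, and then stay in memory.

**Lemma 3.** *There is $D\in\{D_j\}$ such that the following holds with $\ell=\lceil5/\delta\rceil D$ and $G=(\Lambda-1)D$. For at least $\delta k/4D$ multiples $r$ of $D$ in $[0,k)$, there is a set $S$ of at least $\delta D/8$ indices, each of which is*

1. *not selected in $(r-G,r]$;*
2. *selected at least once in $(r,r+\ell]$;*
3. *not selected in $(r+\ell,r+W]$.*

*Proof.* The intervals $(D_j,\Lambda D_j]$ are disjoint. For one of them, which we call $(D,\Lambda D]$, at most $\delta k/4$ iterations have their lifetime in it.

Split the selections of each index into *bursts*, meaning maximal runs in which consecutive selections are at most $D$ apart. An iteration with lifetime at least $\delta n$ ends a burst, so at least $\delta k$ bursts end in this way.

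Among these, discard the bursts with more than $4/\delta$ selections. There are at most $\delta k/4$ of them. Also discard the bursts that start within $\Lambda D$ iterations of the previous selection of the same index. That selection has its lifetime in $(D,\Lambda D]$, so this removes at most $\delta k/4$ more. At least $\delta k/2$ bursts remain.

Assign each remaining burst to the block $(r,r+D]$ in which it starts. There are at most $2k/D$ blocks. Blocks with fewer than $\delta D/8$ bursts therefore account for at most $\delta k/4$ bursts. A block holds at most $D$ bursts, so at least $\delta k/4D$ blocks hold $\delta D/8$ or more.

For such a block, let $S$ be the set of indices of its bursts. These indices are distinct, because bursts of one index are more than $D$ apart. Each burst is preceded by $\Lambda D$ iterations without its index, which gives property 1. It ends by iteration $r+D+4D/\delta\le r+\ell$, with a lifetime of at least $\delta n$. This gives properties 2 and 3. ∎

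Since $\ell\le6D/\delta$ and $aD^2\ge1$, each of these sets satisfies
$$\frac G{2\ell+1/(a|S|)}\ge\frac{(\Lambda-1)\delta}{20}\ge3. \tag{15}$$

### B.3 Choosing the stages

Discard the times $r$ of Lemma 3 that are closer than $2G$ to $0$ or to $k$. Keep every $2\Lambda$-th of the rest, starting with the first. This leaves at least $\delta k/(8\Lambda D)-2$ times, at least $2G$ apart. We call them *amplifiers*.

Add the endpoints $0$ and $k$. Split each gap of length $T>W$ into $\lceil T/W\rceil$ nearly equal parts. We call the inserted times, and the time $0$, *relays*. There are at most $k/W+1$ relays. We obtain times
$$0=r_1<\dots<r_M<r_{M+1}=k,\qquad2G\le r_{m+1}-r_m\le W.$$

For an amplifier $r_m$, let $(S_m,G_m,\ell_m)=(S,G,\ell)$, with $S$ from Lemma 3. For a relay, let $(S_m,G_m,\ell_m)=(\{i_{r_m+1}\},1,W)$. Since $\ell\le G$, both types have the following properties.

- **(A)** No member of $S_m$ is selected in $[r_m-G_m+2,\,r_m]$.
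- **(B)** For $r_m+G\le t\le r_m+W$, the latest selection of each member of $S_m$ up to iteration $t$ lies in $(r_m,r_m+\ell_m]$.

Define $F_0=1$ and
$$F_m=\frac{G_mF_{m-1}}{2\ell_m+1/(a|S_m|)}.$$
By (15), an amplifier multiplies $F$ by at least $3$. A relay divides it by $2W+1/a\le6n^2$. Since $k/W+1\le9k/\delta n$,
$$\ln F_M\ge\frac{\delta k}{8\Lambda D}-2-\frac{9k}{\delta n}\ln(6n^2)\ge\frac c2\sqrt K\,\frac kn. \tag{16}$$
The last step uses $D\le C_1n/\sqrt K$, $k\ge n$, and $K\ge C\ln^2n$ with $C$ large enough.

### B.4 Constructing the functions

We use coordinates $x_0,\dots,x_M$, starting from $x^0=(1,0,\dots,0)$. Put $r_0=0$. For $0\le m\le M$, let $Q_m$ be the set of indices not selected in $(r_m,r_m+2W]$. Then $|Q_m|\ge n/2$.

For thresholds $\theta_m\ge0$ chosen below, define
$$\psi_m(s)=\int_0^s\min\Big\{a(s'-\theta_m)_+,\ \frac{F_m}{|S_m|}\Big\}\,ds',$$
$$\frac\alpha nf_i(x)=\sum_{m\ge1:\ i\in S_m}\psi_m(x_{m-1}-x_m)+\frac a2\sum_{m\ge0:\ i\in Q_m}x_m^2.$$
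We call $\psi_m$ the $m$-th *link*.

Each $f_i$ is convex, non-negative, and zero at the origin. The Laplacian of a path has norm at most $4$, so the right side has a $5a$-Lipschitz gradient. Hence $f_i'$ is $L$-Lipschitz. Each coordinate has a quadratic term in at least $n/2$ functions, so $g$ is strongly convex with constant $an/2\alpha=L/10$.

### B.5 Verifying the trajectory

Let $P_m$ be the problem with only the coordinates $x_0,\dots,x_m$, their quadratic terms, and the links $1,\dots,m$. We choose the thresholds inductively so that the SAG iterates on $P_m$ satisfy:

- **(I)** $x_m^t=0$ for $t\le r_m$, and $x_m^t$ is nondecreasing for $t\le r_m+W$;
- **(II)** $x_m^t-x_m^{t-1}=F_m$ for $r_m+G\le t\le r_m+W$.

Set $\theta_1=0$. For $m\ge2$, let $\theta_m$ be the value of $x_{m-1}^{r_m-G_m}$ on $P_{m-1}$. It is non-negative by (I).

*Up to iteration $r_m$.* Suppose $m\ge2$. We claim that the iterates on $P_m$ agree with those on $P_{m-1}$ and have $x_m=0$. Argue by induction on $t$. At an iteration $t\le r_m-G_m+1$, property (I) for $P_{m-1}$ gives $x_{m-1}^{t-1}\le\theta_m$, so the new link has zero derivative. By (A), the new link is not evaluated at the other iterations up to $r_m$. The new quadratic term has zero derivative while $x_m=0$. This proves the claim.

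Property (II) for $P_{m-1}$ now gives
$$x_{m-1}^{r_m}-x_m^{r_m}-\theta_m=G_mF_{m-1}. \tag{17}$$
For $m=1$, equation (17) holds by the choice of $x^0$.

*Iterations in $(r_m,r_m+W]$.* This range lies within both $(r_{m-1},r_{m-1}+2W]$ and $(r_m,r_m+2W]$. The stored derivatives of the quadratic terms in $x_{m-1}$ and $x_m$ therefore vanish throughout it. Indeed, each is either an initial value or was computed when its coordinate was still zero.

Link $m-1$, if present, can only increase $x_{m-1}$. The stored derivatives of link $m$ have a total in $[0,F_m]$. On each iteration, this total is subtracted from $x_{m-1}$ and added to $x_m$. This proves (I). Together with (17), it also gives, for $r_m\le t\le r_m+\ell_m$,
$$x_{m-1}^t-x_m^t-\theta_m\ge G_mF_{m-1}-2\ell_mF_m=\frac{F_m}{a|S_m|}.$$
Every evaluation of link $m$ in $(r_m,r_m+\ell_m]$ thus returns its maximal derivative $F_m/|S_m|$. By (B), the stored total equals $F_m$ for $r_m+G\le t\le r_m+W$. This proves (II) and completes the induction.

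The full problem is $P_M$, and $r_M+2G\le k\le r_M+W$. Properties (I) and (II) give $\|x^k\|\ge x_M^k\ge F_M$. With (16), this proves Proposition 1 and hence Theorem 2. ∎

### B.6 Sequences that are not spread

**Lemma 4.** *For every $n$ and $k$ there is a quadratic problem with $\mu=L/2n$, with every $f_i$ minimized at $0$, such that for all index sequences and step sizes,*
$$\|x^k\|^2\ge\exp\Big(-\frac{14}n\sum_{t=1}^k\min\{s_t,1\}\Big)\|x^0\|^2,\qquad s_t=\frac{\alpha LT_t}n.$$

*Proof.* Let $\lambda$ be uniform on $[1/2,1]$. Gauss–Legendre quadrature provides $k+1$ nodes $\lambda_j\in[1/2,1]$ and positive weights $w_j$ such that $\sum_jw_j\pi(\lambda_j)=\mathbb E\pi(\lambda)$ for every polynomial $\pi$ of degree at most $2k$. Give each function its own coordinates $x_{ij}$, and set
$$f_i(x)=\frac L2\sum_j\lambda_jx_{ij}^2,\qquad x_{ij}^0=\sqrt{w_j/n}.$$
Then $\|x^0\|=1$, and $g$ is $(L/2n)$-strongly convex.

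The coordinate $x_{ij}$ does not move before index $i$ is first selected. Over the lifetime of a selection $i_t=i$, it is multiplied by $1-s_t\lambda_j$. By the quadrature formula and Jensen's inequality,
$$\|x^k\|^2=\frac1n\sum_i\mathbb E\prod_{t:\ i_t=i}(1-s_t\lambda)^2\ge\exp\Big(\frac2n\sum_t\mathbb E\ln|1-s_t\lambda|\Big).$$

If $s\le1/2$, then $\ln|1-s\lambda|\ge-2s$. If $s>1/2$, then $1-s\lambda$ is uniform on an interval of length at least $1/4$. The mean of $\ln|\cdot|$ over such an interval is smallest for $[-1/8,1/8]$, where it equals $-1-\ln8>-3.5$. In both cases $\mathbb E\ln|1-s\lambda|\ge-7\min\{s,1\}$, which proves the lemma. ∎

### B.7 Proof of Theorem 3

Set $\delta=\varepsilon/42$.

Suppose first that $\alpha L\le\delta$. The lifetimes of each index sum to at most $k$, so $\sum_ts_t\le\delta k$. Lemma 4 then gives the conclusion for every sequence.

Now suppose that $\delta<\alpha L\le2$. If a sequence is not $\delta$-spread, fewer than $\delta k$ of its iterations have $T_t\ge\delta n$, and the others have $s_t\le2\delta$. Thus $\sum_t\min\{s_t,1\}\le3\delta k$. On the problem of Lemma 4, such a sequence satisfies
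$$\|x^k\|^2\ge e^{-\varepsilon k/n}\|x^0\|^2.$$

Let $\mathcal I$ be the set of typical $\delta$-spread sequences. If it is empty, the problem of Lemma 4 suffices. Otherwise, since $\delta n<K\le2n$, Theorem 2 applies to $\mathcal I$ once $n_0$ is large enough. Write $c'$ for its constant $c$, and set $c=c'\sqrt\delta/7$. By (3), if $B\le c\sqrt n$, every sequence in $\mathcal I$ satisfies $\|x^k\|^2\ge\|x^0\|^2$ on the resulting problem.

Rescale the starting point of the quadratic problem so that the two starting points have the same norm, and take the direct sum of the two problems. It has $\sigma=0$, and for $n\ge5$ it is $(L/2n)$-strongly convex. Every typical sequence leaves a squared error of at least $\frac12e^{-\varepsilon k/n}\|x^0\|^2$ in one of the two blocks. The typical sequences have total probability at least $0.9$. ∎
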